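# The Exact Conservativeness–Variance Tradeoff in Shape-Constrained Extreme Event Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization bounds an extreme probability by its worst case over all tails that have a prescribed shape and fit the data up to a threshold. We ask how far beyond the threshold such a bound can stay accurate. Suppose that the true tail is regularly varying, the shape constraint is monotonicity of order $D$, and the sample is censored at a threshold with $k$ expected exceedances. As $D$ and $k$ grow, at any relative speed, accurate extrapolation ends at an explicit multiple $M(D,k)$ of the threshold. This multiple does not depend on the tail index, and it interpolates between $D$ and $(\log k)/\pi$. On this scale we find the exact limiting relative error, as a series over Bessel zeros. An optimization problem with finite-sample coverage attains the limit, and under a regularity condition no valid confidence bound improves on it.

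## 1 Introduction

Insurers, engineers and medical statisticians often need the probability of an event larger than anything they can record. Claims are capped at a policy limit, instruments saturate, and follow-up ends. Extreme value theory (EVT) fills the gap by continuing a fitted parametric tail beyond a threshold $a$.

Bai, Lam and Zhang (2023) develop an alternative based on distributionally robust optimization (DRO). They assume that the tail is monotone of order $D$, where $D=1$ means a decreasing density and $D=2$ a convex one, and they report the worst tail compatible with the data. They describe a tradeoff between conservativeness and variance, and they compute the conservativeness for $D=2$ when the distribution is known exactly up to $a$. For a tail of index $\alpha$, their bound on $P(X>2a)$ is asymptotically too large by the factor $2^{\alpha-1}(\alpha+2)/(\alpha+1)$.

A higher order should reduce this factor, and standard heavy tails are eventually monotone of every order. But a higher order helps only if the data resolve correspondingly fine features of the distribution near $a$. How much of a shape constraint can a sample use, and how far does that let it extrapolate?

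We answer both questions. Let $k$ be the expected number of exceedances of $a$. A valid confidence bound on $P(X>b)$ can have vanishing relative error exactly when $b/a=o(M(D,k))$, where $M(D,k)$ is explicit and of order $\min(D,\log k)$. When $b\sim y\,aM(D,k)$, the best upper and lower bounds differ from the truth by explicit factors $\Phi^+(y)$ and $\Phi^-(y)$. The order and the sample size therefore act only through one number. In particular, $k$ exceedances under complete monotonicity are worth as much as essentially noiseless data under order $(\log k)/\pi$.

The results concern heavy tails and procedures that use the number of exceedances but not their sizes. They are limit theorems, and we give no rate of convergence.

Section 2 sets up the DRO problem and reviews related work. Section 3 states the results. Section 4 reduces them to a limiting moment problem. The remaining proofs are in the Supplement.

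## 2 Framework and Statistical Guarantee

Let $X_1,\dots,X_n$ be independent with distribution $F$, and write $\bar F=1-F$. We observe $\min(X_i,a)$ and $\mathbb I(X_i>a)$. Thus the empirical tail $\bar F_n$ is available up to $a$. Put $k=n\bar F(a)$ and $\hat k=n\bar F_n(a)$.

### 2.1 Objective and Constraints

Let $K_D(x)=(1-x/D)_+^D$ and $K_\infty(x)=e^{-x}$. For $0\le z<a$, let $\mathscr P^D(z)$ be the set of distributions $G$ such that
$$\bar G(z+x)=\int K_D(xs)\,Q(ds),\qquad x\ge0,\tag{1}$$
for a finite measure $Q$ on $(0,\infty)$. By Williamson (1956), these are the tails that are monotone of order $D$ beyond $z$. By Bernstein's theorem, $D=\infty$ gives the completely monotone tails. The measure $Q$ is unique even among finite signed measures, by differentiating $D+1$ times or by uniqueness of Laplace transforms.

Fix $\delta\in(0,1)$ and define
$$\mathscr A_n=\Big\{G\in\mathscr P^D(z):\ \delta\sqrt{\hat k}\,|\bar F_n(x)-\bar G(x)|\le2\bar G(x)\text{ for }z\le x\le a\Big\}.\tag{2}$$
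The DRO bounds are
$$Z^+(b)=\sup_{G\in\mathscr A_n}\bar G(b),\qquad Z^-(b)=\inf_{G\in\mathscr A_n}\bar G(b),$$
with $\sup\emptyset=0$ and $\inf\emptyset=1$. Both problems are linear in $Q$. They need no estimate of a derivative or of the tail index.

**Proposition 2.1.** *If $F\in\mathscr P^D(z)$, then $\mathbb P(F\in\mathscr A_n)\ge1-\delta$. On this event $Z^-(b)\le\bar F(b)\le Z^+(b)$ for all $b$.*

*Proof.* The case $k=0$ is trivial. Otherwise $\bar F_n(x)/\bar F(x)$ is a martingale in $x\le a$, and Doob's inequality gives
$$\mathbb P\Big(\sup_{x\le a}|\bar F_n(x)/\bar F(x)-1|>t\Big)\le\frac1{kt^2}.\tag{3}$$
Take $t^2=2/(\delta k)$ and combine with $\mathbb P(\hat k>2k/\delta)\le\delta/2$. ∎

### 2.2 Related Literature

Lam and Mottet (2017) introduced worst-case extrapolation of convex tails. Mottet and Lam (2017) reduced the problem of any fixed order to a moment problem and described the conservativeness–variance tradeoff qualitatively. Bai, Lam and Zhang (2023, Section 3) obtained limiting relative errors for $D=2$ without sampling error. Our setting is the sampling version of that section. Their numerical procedures also use data above $a$, which censoring removes. EVT methods for data cut off in this way, such as Escobar-Bach and Van Keilegom (2019), rely on a Pareto approximation instead of a shape constraint.

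The closest quantitative result is due to Brown and Grabovsky (2024). Two completely monotone functions with relative $L^2$ distance $\epsilon$ on $[0,1]$ can differ at a fixed $x>1$ by $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$ times their norms, and no more. Formally setting $\epsilon=k^{-1/2}$ and letting $x$ grow suggests the scale $(\log k)/\pi$. Their theorem does not reach that regime, where positivity and the particular tail both affect the answer. We obtain the limit of the error there, at each individual tail, and jointly in the order and the noise. Logarithmic extrapolation ranges also occur for entire functions (Batenkov, Demanet and Mhaskar, 2019) and unseen species (Orlitsky, Suresh and Wu, 2016).

Several of our tools are borrowed. Mellin transforms are standard for scale mixtures (Belomestny and Goldenshluger, 2020). Lemma 4.1 adapts the spectral factorization of Kolmogorov–Wiener prediction (Wiener, 1949). Proposition 4.1 is essentially the dual form of the one-sided Gaussian approximation of Carneiro and Littmann (2017), and its proof follows their interpolation method (Carneiro and Littmann, 2014). Limiting a confidence bound by an indistinguishable alternative is classical; see Donoho (1988).

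## 3 Conservativeness under Sampling Error

Table 3.1 summarizes how far a valid bound can extrapolate.

*Table 3.1: The extrapolation factor.*

| Regime | $M(D,k)$ is asymptotic to | Limited by |
|---|---|---|
| $D\ll\log k$ | $D$ | shape |
| $D$ proportional to $\log k$ | the value in Proposition 3.1(iii) | both |
| $D\gg\log k$ | $(\log k)/\pi$ | variance |

### 3.1 Asymptotic Formulation

The distribution $F$ is fixed. The quantities $a,z,D,k,b$ depend on $n$, and limits are as $n\to\infty$.

**Assumption 3.1.** $\bar F$ is regularly varying with index $-\alpha<0$, and $F\in\mathscr P^D(z)$. Moreover $a\to\infty$, $z/a\to0$, $k\to\infty$ and $D\to\infty$. The value $D=\infty$ is allowed.

The next assumption is needed only for optimality.

**Assumption 3.2.** For some $z_0\ge1$ and some signed measure $m$ on $(0,\infty)$,
$$\bar F(x)=\int e^{-xs}\,m(ds),\qquad x\ge z_0,\tag{4}$$
with absolute convergence. On some interval $(0,s_0]$, $m$ has a positive density $m(s)$ that is regularly varying at $0$ with index $\alpha-1$. Moreover $z\ge z_0$, and $a/z\ge k^{c_0}$ for some $c_0>0$.

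For $k>1$, define $\Omega>0$ and $M(D,k)$ by
$$\prod_{j=1}^D\Big(1+\frac{\Omega^2}{j^2}\Big)=k,\qquad M(D,k)=\exp\Big\{\frac2\pi\sum_{j=1}^D\frac1j\arctan\frac\Omega j-\gamma\Big\},\tag{5}$$
where $\gamma$ is Euler's constant. Let
$$\mathrm{Ti}_2(v)=\int_0^v\frac{\arctan t}{t}\,dt,\qquad\Lambda(v)=\log(1+v^2)+2v\arctan\frac1v.$$
The function $\Lambda$ increases from $0$ to $\infty$.

**Proposition 3.1.** *Let $D,k\to\infty$. Then $M(D,k)\to\infty$, and $M(D,k')\sim M(D,k)$ whenever $\log k'\sim\log k$. Moreover:*

*(i) If $D/\log k\to0$, then $M(D,k)\sim D$.*

*(ii) If $D/\log k\to\infty$, then $M(D,k)\sim(\log k)/\pi$.*

*(iii) If $(\log k)/D\to\Lambda(v)$ with $0<v<\infty$, then $M(D,k)\sim Dv\exp\{-\frac2\pi\mathrm{Ti}_2(v)\}$.*

For $0<y<\infty$, define
$$\begin{aligned}\Phi^+(y)&=y^\alpha\Big[4^\alpha\Gamma(\alpha+1)+\frac4{\Gamma(\alpha)}\sum_{J_\alpha(\rho)=0}\frac{\rho^{2\alpha-2}e^{-y\rho^2}}{J_{\alpha-1}(\rho)^2}\Big],\\ \Phi^-(y)&=\frac{4y^\alpha}{\Gamma(\alpha)}\sum_{J_{\alpha-1}(\rho)=0}\frac{\rho^{2\alpha-2}e^{-y\rho^2}}{J_\alpha(\rho)^2},\end{aligned}\tag{6}$$
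where the sums run over positive zeros of the Bessel functions. Proposition 4.1 shows that $\Phi^-<1<\Phi^+$ and that both tend to $1$ as $y\to0$. We extend them continuously by $\Phi^\pm(0)=1$, $\Phi^+(\infty)=\infty$ and $\Phi^-(\infty)=0$.

### 3.2 Tail Probabilities

**Theorem 3.1.** *Suppose Assumption 3.1 holds, $b\ge a$, and $b/(aM(D,k))\to y\in[0,\infty]$. For all $c_+>\Phi^+(y)$ and $c_-<\Phi^-(y)$,*
$$\mathbb P\big(Z^+(b)\le c_+\bar F(b)\big)\to1,\qquad\mathbb P\big(Z^-(b)\ge c_-\bar F(b)\big)\to1.$$

Call a statistic $T_n$ of the censored sample a *valid upper bound* for a functional $\theta_n(G)$ if
$$\liminf_n\ \inf_{G\in\mathscr P^D(z)}\mathbb P_G\big(T_n\ge\theta_n(G)\big)\ge1-\delta.$$
Valid lower bounds are defined in the same way.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose Assumption 3.2 also holds. Every valid upper bound $T_n$ for $\bar G(b)$ satisfies*
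$$\liminf_n\mathbb P_F\big(T_n\ge c\bar F(b)\big)\ge1-\delta\qquad\text{for all }c<\Phi^+(y).$$
*Every valid lower bound satisfies $\liminf_n\mathbb P_F(T_n\le c\bar F(b))\ge1-\delta$ for all $c>\Phi^-(y)$.*

The DRO bounds are valid. For finite $y$, the ratio $Z^\pm(b)/\bar F(b)$ therefore lies in any given neighborhood of $\Phi^\pm(y)$ with asymptotic probability at least $1-\delta$. Theorem 3.2 holds at each $F$ separately, so it also applies to a competitor designed for the true distribution.

The alternatives in its proof satisfy $\bar G(x)/\bar F(x)\to1$ as $x\to\infty$. Knowing the tail index, or even an asymptotic equivalent of the tail, would not improve the limit.

### 3.3 Tail Quantiles

Let $p=\bar F(b)$ and $b_G=\inf\{x:\bar G(x)\le p\}$, so that $b$ is the true quantile. The function $S(x)=x^{-\alpha}\Phi^+(x)$ decreases strictly from $\infty$ to $4^\alpha\Gamma(\alpha+1)$. Put
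$$y_c=\tfrac14\,\Gamma(\alpha+1)^{-1/\alpha}.$$
For $y<y_c$, let $y^*$ solve $S(y^*)=y^{-\alpha}$. For $y\ge y_c$, let $y^*=\infty$.

**Theorem 3.3.** *Suppose Assumption 3.1 holds and $b/(aM(D,k))\to y\in(0,\infty)$. Then $\mathbb P(\sup_{G\in\mathscr A_n}b_G\le cb)\to1$ for all $c>y^*/y$. If Assumption 3.2 also holds, every valid upper bound $T_n$ for $b_G$ satisfies $\liminf_n\mathbb P_F(T_n\ge cb)\ge1-\delta$ for all $c<y^*/y$.*

Quantile estimation thus has a sharp cutoff at the probability level $4^\alpha\Gamma(\alpha+1)\bar F(aM(D,k))$. At or below that level, no valid upper bound stays within a constant factor of the truth.

### 3.4 Examples

**Example 3.1 (Generalized Pareto distribution).** The tail $(1+x)^{-\alpha}$ has the form (4) with $m$ a gamma distribution. Both assumptions hold with $z=1$, any $D\to\infty$, and any $k\to\infty$ such that $k\le n^\theta$ for some $\theta<1$. For $\alpha=1/2$, Poisson summation turns (6) into
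$$\Phi^\pm(y)=\sum_{j\in\mathbb Z}(\pm1)^je^{-j^2/y},$$
and $y_c=1/\pi$. Under complete monotonicity, the quantile cutoff is then at $b\sim a(\log k)/\pi^2$.

**Example 3.2 (Student, Fréchet and Burr distributions).** For large $x$ these tails are absolutely convergent series $\sum_{j\ge0}d_jx^{-\alpha-j\kappa}$ with $d_0,\kappa>0$. Hence (4) holds with $m(s)=\sum_jd_js^{\alpha+j\kappa-1}/\Gamma(\alpha+j\kappa)$. By Lemma A.3, $F\in\mathscr P^D(z)$ once $z$ exceeds a constant multiple of $D$. Both assumptions hold when $k=n^\theta$ with $0<\theta<1$, $D\to\infty$ no faster than a power of $\log n$, and $z=D\log n$.

## 4 Reduction to a Limiting Moment Problem

Given a scale $h$ and $G\in\mathscr P^D(z)$, define the rescaled mixing measure $Q^G$ by
$$\frac{\bar G(z+hx)}{\bar F(h)}=\int K_D(xs)\,Q^G(ds).\tag{7}$$
At the scale $h=aM(D,k)$, the data determine the integrals against $Q^G$ of band-limited functions of $\sqrt s$. These integrals become the constraints of the limiting problem.

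### 4.1 The Limiting Problem

Every even Schwartz function can be written as $f(r)=\int_{\mathbb R}g(t)\cos(2rt)\,dt$ with $g$ even and Schwartz. Call $g$ the *spectrum* of $f$. Let $\mathcal B$ be the set of such real $f$ whose spectrum vanishes outside $[-1,1]$.

Put $W(r)=|r|^{2\alpha-1}/\Gamma(\alpha)$. Let $\mathcal Q$ be the set of measures $Q$ on $[0,\infty)$ such that $\int(1+s)^{-\alpha-2}Q(ds)<\infty$ and
$$\int f(\sqrt s)\,Q(ds)=\int_{\mathbb R}fW\,dr\qquad\text{for all }f\in\mathcal B.$$

**Proposition 4.1.** *For $0<y<\infty$, the maximum and minimum of $y^\alpha\int e^{-ys}Q(ds)$ over $\mathcal Q$ are $\Phi^+(y)$ and $\Phi^-(y)$. Moreover $\Phi^-(y)<1<\Phi^+(y)$, and $\Phi^\pm(y)\to1$ as $y\to0$.*

### 4.2 Passage to the Limit

Let $M_-=M(D,k/(\log k)^4)$ and $M_+=M(D,k\log k)$. Both are asymptotic to $M(D,k)$. In the next two propositions, $y_n\to y\in(0,\infty)$ and $b=z+hy_n$.

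**Proposition 4.2.** *Suppose Assumption 3.1 holds and $a\le h\le(a-z)M_-$. If $G_n\in\mathscr P^D(z)$ and*
$$\sup_{z\le x\le a}|\bar G_n(x)/\bar F(x)-1|\le2k^{-1/2}\log k,\tag{8}$$
*then $\Phi^-(y)\le\liminf\bar G_n(b)/\bar F(b)$ and $\limsup\bar G_n(b)/\bar F(b)\le\Phi^+(y)$.*

**Proposition 4.3.** *Suppose Assumptions 3.1 and 3.2 hold and $h\ge aM_+$. Fix $\varepsilon>0$ and a sign. For large $n$ there are $G_n\in\mathscr P^D(z)$ such that:*

*(i) the total variation distance between the laws of the censored sample under $G_n$ and $F$ tends to $0$;*

*(ii) $\bar G_n(b)/\bar F(b)$ converges to a number within $\varepsilon$ of $\Phi^\pm(y)$;*

*(iii) for each $n$, $\bar G_n(x)/\bar F(x)\to1$ as $x\to\infty$.*

On a logarithmic scale (7) is a convolution, so extrapolation amounts to predicting a smoothed signal from its noisy past. One filter serves for both propositions: we multiply by it to construct a dual solution and divide by it to construct an alternative.

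Let $\ell_D(t)=\frac12\sum_{j\le D}\log(1+t^2/j^2)$. This function is even, is at most $\pi^2t^2/12$, and satisfies $0\le\ell_D'\le\pi/2$ on $[0,\infty)$. A beta integral gives
$$\int_0^\infty K_D(x)x^{w-1}dx=\Gamma(w)R_D(w),\qquad R_D(w)=\frac{D^wD!}{\Gamma(D+1+w)},\quad R_\infty=1.\tag{9}$$
Fix $\beta\in\frac12+\mathbb N$ with $\beta>\alpha+3$. We always write $w=\sigma+i\tau$.

**Lemma 4.1.** *Let $D,L\to\infty$ and $M=M(D,e^{2L})$. There are functions $N=N_n$, analytic in the right half-plane and real on its real axis, with $1\le|N|\le e^L$, such that*
$$U(w):=R_D(w)\,\Gamma(1+\beta-w)\,N(\beta-w)\,M^{w-\beta}\longrightarrow1\qquad\text{for each }w\text{ with }\sigma<\beta.$$
*Uniformly in large $n$, in $\tau\in\mathbb R$, and in $\sigma$ in a compact subset of $(-\infty,\beta)$,*
$$\log|N(\beta-w)M^{w-\beta}|=\min(\ell_D(\tau),L)+O(\log(2+|\tau|)),\tag{10}$$
$$\log|U(w)|=-(\ell_D(\tau)-L)_++O(\log(2+|\tau|)).\tag{11}$$

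## A Supplement: Proofs

Constants $C$ do not depend on $n$. We use the uniform convergence theorem, Potter's bounds and Karamata's Abelian theorem (Bingham, Goldie and Teugels, 1987, Chapter 1). Fix $\chi\in\mathcal B$ with $0\le\chi\le\chi(0)=1$, for example the normalized square of a function with nonnegative spectrum supported in $[-\frac12,\frac12]$.

### A.1 Proof of Proposition 3.1

Put $L=\frac12\log k=\ell_D(\Omega)$. Then $\Omega\ge2L/\pi\to\infty$. Integration by parts gives
$$\frac2\pi\int_0^\infty\frac{\min(\ell_D(t),L)}{t^2}dt=\frac2\pi\int_0^\Omega\frac{\ell_D'(t)}t\,dt=\log M(D,k)+\gamma.\tag{A.1}$$
Since $\int_0^\infty\ell_\infty(t)t^{-2}dt=\infty$, Fatou's lemma gives $M\to\infty$. Raising $L$ to $L'$ raises (A.1) by at most $2(L'-L)/(\pi\Omega)\le(L'-L)/L$. This proves the second claim.

The function $t^{-1}\arctan(t/\Omega)$ is decreasing and at most $1/\Omega$. For finite $D$, use $\arctan(\Omega/j)=\pi/2-\arctan(j/\Omega)$ in (5) and compare the sum with an integral. Up to errors $O(1/D+1/\Omega)$, this gives
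$$\log M=\log D-\tfrac2\pi\mathrm{Ti}_2(D/\Omega)=\log\Omega-\tfrac2\pi\mathrm{Ti}_2(\Omega/D).$$
The second equality is the identity $\mathrm{Ti}_2(v)-\mathrm{Ti}_2(1/v)=\frac\pi2\log v$. The last expression also covers $D=\infty$, by taking a limit at fixed $\Omega$.

Another integral comparison gives $\log k=D\Lambda(\Omega/D)+O(\log\Omega)$, with main term $\pi\Omega$ if $D=\infty$. The error is $o(\log k)$, because $\log k\ge\min(D,\lfloor\sqrt\Omega\rfloor)\log\Omega$. Hence $\Omega/D$ tends to $\infty$, $0$ and $v$ in the three cases. Since $\Lambda(v)\sim\pi v$ as $v\to0$, the claims follow. ∎

### A.2 Proof of Theorems 3.1–3.3

*Theorem 3.1.* By (3), with probability tending to one, $|\bar F_n/\bar F-1|\le k^{-1/2}\log k$ up to $a$. On this event $\hat k\sim k$, and for large $n$ every member of $\mathscr A_n$ satisfies (8). Condition (8) defines a nonrandom subset of $\mathscr P^D(z)$. We apply Proposition 4.2 to nearly extremal members of that subset.

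For $0<y<\infty$, take $h=(a-z)M_-$. For $y=0$, take $h=b/y'$ with $y'\in(0,1)$ and then let $y'\to0$. For $y=\infty$ there is nothing to prove.

*Theorem 3.2.* For $y=0$, use validity at $F$. For $0<y<\infty$, apply Proposition 4.3 with $h=aM_+$. For $y=\infty$, apply it with $h=b/y'$, where $\Phi^+(y')>c$. In both cases we obtain $\bar G_n(b)>c\bar F(b)$ eventually, so
$$\mathbb P_F(T_n\ge c\bar F(b))\ge\mathbb P_{G_n}(T_n\ge\bar G_n(b))-o(1)\ge1-\delta-o(1).$$
The argument for lower bounds is the same with $\Phi^-$.

*Theorem 3.3.* For $c>0$ we have $\Phi^+(cy)\bar F(cb)/p\to y^\alpha S(cy)$. This limit is below $1$ if $cy>y^*$ and above $1$ if $cy<y^*$. In the first case, Theorem 3.1 at the level $cb$ gives $Z^+(cb)\le p$ with probability tending to one. In the second, Proposition 4.3 gives alternatives with $\bar G_n(cb)>p$, hence $b_{G_n}\ge cb$, and we conclude as above. ∎

### A.3 Proof of Proposition 4.1

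We use the following quadrature formula (Frappier and Olivier, 1993; Grozev and Rahman, 1995). Let $\omega>-1$, and let $f$ be even and entire of exponential type at most $2$, with $r^{2\omega+1}f(r)$ integrable on $(0,\infty)$. Then
$$\int_0^\infty f(r)r^{2\omega+1}dr=\sum_{\rho>0:\,J_\omega(\rho)=0}\frac{2\rho^{2\omega}}{J_\omega'(\rho)^2}f(\rho).$$

Set $\omega=\alpha$ for the plus sign and $\omega=\alpha-1$ for the minus sign. Let $\nu^\pm$ have mass $2\rho^{2\alpha-2}/(\Gamma(\alpha)J_\omega'(\rho)^2)$ at $\rho$ and at $-\rho$, for each positive zero $\rho$ of $J_\omega$. Give $\nu^+$ the additional mass $4^\alpha\Gamma(\alpha+1)$ at $0$. The masses are $O(\rho^{2\alpha-1})$, and the Bessel recurrences show that $\Phi^\pm(y)=y^\alpha\int e^{-yr^2}d\nu^\pm$. Put
$$E(s)=\prod_\rho(1-s/\rho^2),\qquad\text{so that}\quad E(r^2)=\Gamma(\omega+1)(2/r)^\omega J_\omega(r).$$

For even entire $f\in L^1(W\,dr)$ of type at most $2$,
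$$\int fW\,dr=\int f\,d\nu^\pm.\tag{A.2}$$
For $\nu^-$ this is the quoted formula. For $\nu^+$, apply that formula to $r^{-2}(f(r)-f(0)E(r^2)^2)$ and use $\int_0^\infty J_\alpha(r)^2dr/r=1/(2\alpha)$. Thus the images of $\nu^\pm$ under $r\mapsto r^2$ belong to $\mathcal Q$ and attain the claimed values.

To prove extremality, let $T=\sum_\rho(\xi_\rho+\xi'_\rho)/\rho^2$, where the $\xi_\rho,\xi'_\rho$ are independent standard exponentials. Then $T$ has a bounded density, and $\mathbb Ee^{sT}=E(s)^{-2}$ for $\operatorname{Re}s\le0$. With the respective choices of $\omega$, define the entire functions
$$\begin{aligned}\varphi^-(s)&=e^{-ys}-E(s)^2\,\mathbb E\big[e^{-s(y-T)};T\le y\big],\\ \varphi^+(s)&=e^{-ys}+E(s)^2\,\mathbb E\big[1-e^{-s(y-T)};T\le y\big].\end{aligned}$$
They satisfy $|\varphi^\pm|\le1+2|E|^2$. This is immediate for $\operatorname{Re}s\ge0$. For $\operatorname{Re}s\le0$, it follows on substituting $e^{-ys}=E(s)^2\,\mathbb Ee^{s(T-y)}$.

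Hence $f^\pm(r)=\varphi^\pm(r^2)$ has type at most $2$. On the real line $f^-\le e^{-yr^2}\le f^+$, with equality on the support of the corresponding $\nu^\pm$. Also $f^\pm W=O(r^{-2})$ at infinity, because $E(r^2)^2=O(r^{-2\omega-1})$ and the expectation in $\varphi^-$ is $O(1/s)$. So (A.2) gives $y^\alpha\int f^\pm W=\Phi^\pm(y)$. Since $y^\alpha\int e^{-yr^2}W=1$ and the Gaussian is not of exponential type, $\Phi^-<1<\Phi^+$.

For $0<\eta<1$, the function $f^\pm((1-\eta)r)\chi(\eta r)$ has type at most $2$ and all its moments are finite. By the Paley–Wiener theorem it lies in $\mathcal B$. Thus, for $Q\in\mathcal Q$,
$$\int e^{-y(1-\eta)^2s}\chi(\eta\sqrt s)\,Q(ds)\le\int f^+((1-\eta)r)\chi(\eta r)W(r)\,dr,$$
and the reverse inequality holds with $f^-$. Rescale $r$ on the right and let $\eta\to0$. Dominated convergence proves extremality.

Finally, the spectrum of $e^{-yr^2}$ is $(\pi y)^{-1/2}e^{-t^2/y}$. Split it with a smooth cutoff that equals $1$ near $0$ and is supported in $[-1,1]$. The tempered distribution $\nu^\pm-W$ annihilates the function given by the inner part. The outer part tends to $0$ in Schwartz space as $y\to0$. Hence $\Phi^\pm(y)\to1$. ∎

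### A.4 Proof of Proposition 4.2

Use Lemma 4.1 with $e^{2L}=k/(\log k)^4$, so that $M=M_-$.

**Step 1: a dual solution.** Fix $f\in\mathcal B$. Put $\varphi(s)=f(\sqrt s)$ and $\hat\varphi(w)=\int_0^\infty\varphi(s)s^{w-1}ds$. On $\sigma>-1$, the only possible singularity of $\hat\varphi$ is a simple pole at $0$ with residue $\varphi(0)$, and $\hat\varphi$ decays faster than any power in vertical strips. By Lemma A.1,
$$B(w)=\Gamma(1+\beta-w)\hat\varphi(w)/\Gamma(w)$$
is analytic and rapidly decaying on the whole half-plane $\sigma\le\beta$. Define
$$\mu(x)=\frac1{2\pi i}\int_{\operatorname{Re}w=\sigma}x^wM^{w-\beta}N(\beta-w)B(w)\,dw,\qquad\sigma<\beta.$$
This does not depend on $\sigma$, and $|\mu(x)|\le Ce^LM^{-\beta}(Mx)^\sigma$ with $C$ independent of $\sigma$. Letting $\sigma\to-\infty$ and $\sigma\to\beta$ gives
$$\mu(x)=0\ \text{ for }x>1/M,\qquad|\mu(x)|\le Ce^Lx^\beta.\tag{A.3}$$

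Let $\varphi_n(s)=\int_0^\infty K_D(xs)\mu(x)\,dx/x$. By (9), its Mellin transform on $0<\sigma<\beta$ is $\hat\varphi U$. Therefore
$$\varphi_n(s)-\varphi(s)=\frac1{2\pi i}\int s^{-w}\hat\varphi(w)(U(w)-1)\,dw.$$
For $s\ge1$, integrate along $\sigma=\alpha+3$. For $s\le1$, move to $\sigma=-1/2$, which adds the residue $\varphi(0)(U(0)-1)\to0$. By (11) and dominated convergence,
$$\sup_{s\ge0}\,(1+s)^{\alpha+3}|\varphi_n(s)-\varphi(s)|\to0.\tag{A.4}$$

**Step 2: the effect of the noise.** Potter's bounds give $\bar F(z+hx)\le Cx^{-\alpha-1}\bar F(h)$ for $0<x\le1$. Since $K_D\ge1/2$ on $[0,1/2]$, it follows from (7) that
$$Q^F([0,t])\le Ct^{\alpha+1},\qquad t\ge1.\tag{A.5}$$
For $0<u\le1$ and $x\le1/M$ we have $z+hux\le a$. So (7), (8) and (A.3) give
$$\Big|\int\varphi_n(us)\,(Q^{G_n}-Q^F)(ds)\Big|\le C\frac{\log k}{\sqrt k}\,e^L\int_0^1(ux)^{-\alpha-1}x^{\beta-1}dx\le\frac{Cu^{-\alpha-1}}{\log k}.\tag{A.6}$$

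**Step 3: compactness.** Take $f=\chi$. By (A.4)–(A.6),
$$\int\varphi_n(us)\,Q^{G_n}(ds)\le Cu^{-\alpha-1}.$$
Multiply by $u^{\alpha+1}$ and integrate over $u\in(0,1]$. Since $\varphi\ge0$ and $\varphi(0)=1$, the integral $\int_0^1\varphi(us)u^{\alpha+1}du$ is at least a positive constant times $(1+s)^{-\alpha-2}$. By (A.4), replacing $\varphi$ by $\varphi_n$ changes it by $o(1)(1+s)^{-\alpha-2}$, uniformly in $s$. Hence
$$\int(1+s)^{-\alpha-2}Q^{G_n}(ds)\le C.$$

**Step 4: the limit.** Every subsequence has a further subsequence along which $Q^{G_n}$ and $Q^F$ converge vaguely on $[0,\infty)$. Integrals of continuous functions that are $O((1+s)^{-\alpha-3})$ then converge. Also, if $x_n\to x>0$, then $(1+s)^{\alpha+3}(K_D(x_ns)-e^{-xs})\to0$ uniformly.

By (7) and regular variation, the limit of $Q^F$ has Laplace transform $x^{-\alpha}$. It is therefore $s^{\alpha-1}ds/\Gamma(\alpha)$, the image of $W\,dr$ under $r\mapsto r^2$. By (A.4) and (A.6) with $u=1$, the limit $Q$ of $Q^{G_n}$ belongs to $\mathcal Q$. Finally, $\bar G_n(b)/\bar F(b)\to y^\alpha\int e^{-ys}Q(ds)$, and Proposition 4.1 applies. ∎

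### A.5 Proof of Proposition 4.3

Use Lemma 4.1 with $e^{2L}=k\log k$, so that $M=M_+$, and let $\Omega$ now solve $\ell_D(\Omega)=L$. Take $q$ and $\eta$ from Lemma A.2. Put $\psi(s)=\sqrt s\,q(\sqrt s)$, so that $\psi(s)\ge-(1-\eta)s^\alpha/\Gamma(\alpha)$. Put
$$A(w)=\int_0^\infty s^{-w}\psi(s)\frac{ds}s=\int_{\mathbb R}|r|^{-2w}q(r)\,dr,\qquad V(w)=\frac{\Gamma(w)A(w)}{\Gamma(1+\beta-w)}.$$
The function $A$ is analytic for $\sigma<\beta+1$ and decays rapidly in vertical strips there. By Lemma A.1, $V$ is analytic and rapidly decaying on $\sigma\le\beta$.

**Step 1: a perturbation of the mixing measure.** Let
$$H(w)=\pi^{-1/2}\int_{-\Omega}^\Omega e^{(w-it)^2}dt.$$
The same expression integrated over all of $\mathbb R$ equals $1$. Hence
$$|H(w)|\le e^{\sigma^2-(|\tau|-\Omega)_+^2},\qquad|1-H(w)|\le e^{\sigma^2-(\Omega-|\tau|)_+^2}.\tag{A.7}$$
Since $(\ell_D(\tau)-L)_+\le\frac\pi2(|\tau|-\Omega)_+$, (11) and (A.7) bound $|H/U|$ by a fixed power of $2+|\tau|$ on each closed strip in $\sigma<\beta$, for large $n$. Also $H/U\to1$ pointwise. Define the real function
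$$\psi_n(s)=\frac1{2\pi i}\int_{\operatorname{Re}w=1}s^wA(w)\frac{H(w)}{U(w)}\,dw.$$
As $1/U$ is analytic for $-D-1<\sigma<\beta$, shifting the contour gives
$$\sup_{s>0}\,s^{-\sigma}|\psi_n(s)-\psi(s)|\to0\qquad\text{for each fixed }\sigma<\beta.\tag{A.8}$$

**Step 2: its effect below the threshold.** Let $\Delta_n(x)=\int K_D(xs)\psi_n(s)\,ds/s$. By (9) and the definition of $U$,
$$\Delta_n(x)=\frac1{2\pi i}\int x^{-w}\,V(w)H(w)\,\frac{M^{\beta-w}}{N(\beta-w)}\,dw,$$
first along $\sigma=1$ and then along any line $\sigma<\beta$.

With $H$ replaced by $1$, the integral is at most $CM^\beta(Mx)^{-\sigma}$ in modulus, because $|N|\ge1$. Letting $\sigma\to-\infty$ shows that it vanishes for $x<1/M$. For such $x$ we may therefore replace $H$ by $H-1$.

Now $\min(\ell_D(\tau),L)\ge L-\frac\pi2(\Omega-|\tau|)_+$. Integrating along $\sigma=-1$ and using (10) and (A.7), we obtain
$$|\Delta_n(x)|\le Ce^{-L}x,\qquad|\Delta_n'(x)|\le Ce^{-L},\qquad0<x<1/M.\tag{A.9}$$
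In particular, $\int\psi_n(s)\,ds/s=\Delta_n(0)=0$.

**Step 3: truncation and positivity.** Put $s_n=k^{c_0/2}$. By (A.8) with $\sigma=-1-2/c_0$,
$$\int_{s_n}^\infty(1+s)|\psi_n(s)|\frac{ds}s=O(1/k).$$
Define
$$\tilde\psi_n=\psi_n\mathbb I_{(0,s_n]}+\mathbb I_{[1,e]}\int_{s_n}^\infty\psi_n(s)\frac{ds}s,$$
and define $\tilde\Delta_n$ from $\tilde\psi_n$ as in Step 2. Then $\tilde\Delta_n(0)=0$. Since $|K_D'|\le1$ and $1/k\le e^{-L}$, (A.9) also holds for $\tilde\Delta_n$.

For $s\le s_n$ we have $zs/h\le k^{-c_0/2}\to0$. Karamata's theorem gives $\bar F(h)\sim\Gamma(\alpha)m(1/h)/h$. By Lemma A.3 and uniqueness of the mixing measure, the density of $Q^F$ with respect to $ds/s$ is at least
$$(1-o(1))\,\frac{s\,m(s/h)}{\Gamma(\alpha)\,m(1/h)},$$
uniformly on $(0,s_n]$. This expression tends to $s^\alpha/\Gamma(\alpha)$ locally uniformly. By Potter's bounds, it is at least a positive constant times $\min(s^{\alpha+1},s^{\alpha-1})$.

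On the other hand, (A.8) gives $|\tilde\psi_n(s)|\le C\min(s^{\alpha+2},s^{\alpha-2})$. So $Q^F+\tilde\psi_n\,ds/s$ is nonnegative outside a fixed compact subset of $(0,\infty)$. It is nonnegative on that subset for large $n$, because there $\tilde\psi_n\to\psi\ge-(1-\eta)s^\alpha/\Gamma(\alpha)$ uniformly.

We can therefore define $G_n\in\mathscr P^D(z)$ by setting $G_n=F$ on $(-\infty,z]$ and
$$\bar G_n(z+hx)=\bar F(z+hx)+\bar F(h)\tilde\Delta_n(x),\qquad x\ge0.$$

**Step 4: the three properties.** The bound on $\tilde\psi_n$ gives $\tilde\Delta_n(x)=O(x^{-\alpha-2})$, which proves (iii). Dominated convergence gives $\bar G_n(b)/\bar F(b)\to1+y^\alpha\int e^{-yr^2}q(r)\,dr$, which proves (ii).

For (i), note that $(a-z)/h<1/M$. By (A.9), $|G_n'-F'|\le Ce^{-L}\bar F(a)/a$ on $(z,a)$. Since $F'$ is nonincreasing beyond $z$, on the same interval
$$F'\ge\frac{\bar F(a)-\bar F(2a)}a\ge\frac{\bar F(a)}{Ca}.$$
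The chi-square divergence for one censored observation is thus
$$d_n=\int_z^a\frac{(G_n'-F')^2}{F'}\,dx+\frac{(\bar G_n(a)-\bar F(a))^2}{\bar F(a)}\le Ce^{-2L}\bar F(a)=\frac C{n\log k}.$$
The squared total variation distance for the sample is at most $(1+d_n)^n-1\to0$. ∎

### A.6 Proof of Lemma 4.1

Let $\lambda=\min(\ell_D,L)$ and
$$N(v)=\exp\Big\{\frac2\pi\int_0^\infty\frac{v\,\lambda(t)}{v^2+t^2}\,dt\Big\},\qquad\operatorname{Re}v>0.$$
Then $\log|N|$ is the Poisson integral of $\lambda$, so $1\le|N|\le e^L$. By (A.1),
$$\log N(v)-v(\log M+\gamma)=-\frac2\pi\int_0^\infty\frac{v^3\lambda(t)}{t^2(v^2+t^2)}\,dt.$$
We have $\lambda\to\ell_\infty$ pointwise and $0\le\lambda\le\ell_\infty$. By dominated convergence and termwise integration, the right side tends to
$$\sum_{j\ge1}\big[\log(1+v/j)-v/j\big]=-\log\Gamma(1+v)-\gamma v.$$
Thus $\Gamma(1+v)N(v)M^{-v}\to1$. Since $R_D(w)\to1$, we get $U(w)\to1$.

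For (10), put $u=\beta-\sigma$ and $T=2+|\tau|$. Then
$$\log|N(\beta-w)|-\lambda(\tau)=\frac u\pi\int_0^\infty\frac{\lambda(\tau+t)+\lambda(\tau-t)-2\lambda(\tau)}{u^2+t^2}\,dt.$$
The function $\lambda$ is even and $\frac\pi2$-Lipschitz, with $\lambda(0)=0$. The numerator is at most $\pi t$ in modulus, so the range $t\le T$ contributes $O(\log T)$. The numerator also equals $2\lambda(t)+O(|\tau|)$, so the range $t>T$ contributes
$$\frac{2u}\pi\int_T^\infty\frac{\lambda(t)}{t^2}\,dt+O(1).$$
Since $\int_0^T\lambda(t)t^{-2}dt=O(\log T)$, (A.1) shows that this equals $u\log M+O(\log T)$. This proves (10).

The product formula for the gamma function gives
$$\log|R_D(i\tau)|=\ell_\infty(\tau)-\ell_D(\tau),\qquad\log|\Gamma(1-i\tau)|=-\ell_\infty(\tau).$$
Moving horizontally to $R_D(w)$ and $\Gamma(1+\beta-w)$ changes each logarithm by $O(\log T)$. Indeed, the logarithmic derivatives involved are $\log D-(\Gamma'/\Gamma)(D+1+w)$ and $(\Gamma'/\Gamma)(1+v)$, and $(\Gamma'/\Gamma)(\zeta)=\log\zeta+O(1)$ for $\operatorname{Re}\zeta\ge1$. Adding (10) gives (11). ∎

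### A.7 Auxiliary Lemmas

**Lemma A.1.** *Let $f\in\mathcal B$. Let $q$ be an even Schwartz function whose spectrum vanishes on $[-1,1]$, with $q(r)=O(|r|^{2\beta+2})$ at $0$. Then*
$$B(w)=\frac{\Gamma(1+\beta-w)}{\Gamma(w)}\int_{\mathbb R}f(r)|r|^{2w-1}dr,\qquad V(w)=\frac{\Gamma(w)}{\Gamma(1+\beta-w)}\int_{\mathbb R}q(r)|r|^{-2w}dr$$
*extend analytically to $\sigma<\beta+1$. For every $j$, both are $O((1+|w|)^{-j})$ on $\sigma\le\beta$.*

*Proof.* Both are analytic for $0<\sigma<\beta+1$. Let $g_f$ and $g_q$ be the spectra. The Fourier transform of $|r|^{2w-1}$ gives, for $0<\sigma<\frac12$,
$$\Gamma(\tfrac12-w)\int_{\mathbb R}f(r)|r|^{2w-1}dr=\sqrt\pi\,\Gamma(w)\int_{\mathbb R}g_f(t)|t|^{-2w}dt.$$
Apply the same identity to $q$, with $\frac12-w$ in place of $w$. Since $\beta$ is a half-integer, $\Pi(w)=\Gamma(1+\beta-w)/\Gamma(\frac12-w)$ is a polynomial. We obtain
$$B(w)=2\sqrt\pi\,\Pi(w)\int_0^1g_f(t)t^{-2w}dt,\qquad V(w)=\frac{2\sqrt\pi}{\Pi(w)}\int_1^\infty g_q(t)t^{2w-1}dt.$$
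These expressions are analytic for $\sigma<\frac12$.

Integrate by parts $j\ge2\beta$ times. There are no boundary terms, since both spectra vanish to infinite order at $1$. The resulting integrals, $\int_0^1g_f^{(j)}(t)t^{j-2w}dt$ and $\int_1^\infty g_q^{(j)}(t)t^{j+2w-1}dt$, are analytic and bounded on $\sigma\le\beta$. Each is divided by a polynomial in $w$ of degree $j$. As $j$ is arbitrary, the decay follows. ∎

**Lemma A.2.** *Given $y,\varepsilon>0$ and a sign, there are $\eta>0$ and a real $q$ as in Lemma A.1 such that $q\ge-(1-\eta)W$ and*
$$\Big|1+y^\alpha\int e^{-yr^2}q(r)\,dr-\Phi^\pm(y)\Big|<\varepsilon.$$

*Proof.* For $0<\eta<1/3$, consider the signed measure
$$\varrho=(1-2\eta)\,\chi(\eta r)\,(\nu^\pm-W\,dr).$$
All its absolute moments are finite. By (A.2), $\int\cos(2rt)\,d\varrho=0$ for $|t|\le1-\eta$.

Approximate $\varrho$ by even functions $\varrho_j\in C_c^\infty(\mathbb R\setminus\{0\})$ as follows. Discard the atoms outside $[-j,j]$. Replace the others by increasingly narrow nonnegative bumps, using a symmetric pair for an atom at $0$. Multiply the negative part by cutoffs increasing to $1$. Then $\varrho_j\ge-(1-2\eta)W$, each absolute moment of $\varrho_j$ stays bounded, and integrals of continuous functions of polynomial growth converge to those against $\varrho$. Hence the spectra $g_j$ of $\varrho_j$ tend to $0$ uniformly on $|t|\le1-\eta$, with all their derivatives.

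Let $\vartheta$ be an even smooth cutoff, equal to $1$ on $|t|\le1-2\eta$ and supported in $|t|\le1-\eta$. Choose even smooth functions $u_i$, supported in $2\le|t|\le3$, with $\int t^{2l}u_i\,dt=\mathbb I(i=l)$ for $0\le i,l\le\lceil\beta\rceil$. Let $e_j$ have spectrum
$$\vartheta g_j-\sum_iu_i\int t^{2i}\vartheta g_j\,dt.$$
Then $e_j\to0$ in Schwartz space, and the derivatives of $e_j$ at $0$ vanish through order $2\lceil\beta\rceil+1$. So $|e_j|\le\eta W$ for large $j$.

Put $\kappa=1-2\eta$ and $q(r)=\kappa^{2\alpha-1}(\varrho_j-e_j)(r/\kappa)$. Its spectrum vanishes on $[-1,1]$, it is $O(|r|^{2\beta+2})$ at $0$, and $q\ge-(1-\eta)W$. As $j\to\infty$ and then $\eta\to0$,
$$\int e^{-yr^2}q(r)\,dr\to\int e^{-yr^2}(d\nu^\pm-W\,dr)=y^{-\alpha}(\Phi^\pm(y)-1).\qquad∎$$

**Lemma A.3.** *Suppose (4) holds with $m$ as in Assumption 3.2. For every $z\ge z_0$ there is a finite signed measure $m_{D,z}$ with*
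$$\bar F(z+x)=\int K_D(xs)\,m_{D,z}(ds),\qquad x\ge0.$$
*For each $\varepsilon>0$ there are $D_\varepsilon$ and $s_\varepsilon>0$, independent of $z$, such that for $D\ge D_\varepsilon$ this measure has density at least $(1-\varepsilon)m(s)$ on $(0,s_\varepsilon/z]$. Moreover, $F\in\mathscr P^D(z)$ for all large finite $D$ and $z\ge CD$.*

*Proof.* For $D=\infty$, take $e^{-zs}m(ds)$. For finite $D$, let $DY$ have the gamma distribution of shape $D+1$, and let $p_D$ be the density of $Y$. Direct integration gives $\mathbb EK_D(x/Y)=e^{-x}$. So we may take the density
$$m_{D,z}(s)=\int\frac u{s^2}\,p_D(u/s)\,e^{-zu}\,m(du).$$
The range $|u/s-1|\le\eta$ contributes $\int_{1-\eta}^{1+\eta}v\,p_D(v)e^{-zsv}m(sv)\,dv$. Since $Y\to1$ in probability, the uniform convergence theorem makes this at least $(1-\varepsilon/2)m(s)$ for small $\eta$, large $D$ and small $zs$. The rest of $(0,s_0]$ contributes a nonnegative amount.

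The density $p_D$ decreases on $[1,\infty)$, and $\mathbb EY^j\le(j+1)!$. Hence $v\,p_D(v)\le2\,\mathbb P(Y\ge v/2)\le C_jv^{-j}$ for $v\ge2$. The range $u>s_0$ therefore contributes $O(s^{j-1})$, uniformly in $D$ and $z$. For $j>\alpha$ this is $o(m(s))$, which proves the density bound.

In particular, for large $D$ the measure $m_{D,z_0}$ is nonnegative on a fixed interval $(0,s_1]$. Only this interval contributes to $\bar F(z_0+x)$ when $x\ge D/s_1$. A shift of $K_D$ to the left is a nonnegative multiple of a dilation of $K_D$. So $F\in\mathscr P^D(z)$ for $z\ge z_0+D/s_1$. ∎
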